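# The Complexity of Edit-based Soft Constraints over Fixed Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edit-based soft constraint bounds the cost of turning a word into a word of a language by substitutions, insertions, deletions and adjacent transpositions, each kind of operation having its own weight. For every fixed alphabet, we determine the complexity of propagating such constraints for regular and context-free languages. The classification covers the closed measure, the open measure, and its tightest contractible approximation. When the weights are part of the input, domain consistency takes polynomial time for at most three letters and is NP-hard for four or more. We also classify every fixed choice of weights. For every fixed alphabet and $\varepsilon>0$, we construct a contractible measure that is within a factor $1+\varepsilon$ of the tightest approximation and can be propagated in polynomial time.

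The methods also apply to the distance between two words, which is Wagner's extended string-to-string correction problem. With the weights in the input, this problem is polynomial over three letters, is NP-complete over six, and has a polynomial-time approximation scheme over every fixed alphabet. The exact complexity for two words over four or five letters is left open.

## 1 Introduction

An open global constraint accepts new variables while solving is in progress (Barták 2003). Maher (2017) showed that closed filtering stays sound for an open constraint exactly when the constraint is contractible, and that optimal open filtering comes from the tightest contractible approximation. For soft constraints he considered edit distances with separate weights for four operations. Cheap transpositions can destroy contractibility, and the tightest approximation then need not be a proper edit-based measure. His paper leaves open how that approximation can be propagated.

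There is an older question underneath, concerning the distance between just two words. Lowrance and Wagner (1975) compute it in quadratic time when two transpositions cost at least as much as an insertion and a deletion together. Wagner (1975) gave an algorithm for general weights, whose running time is exponential in a ratio of the weights. He also proved that the problem with only transpositions and deletions is NP-complete. That proof needs an unbounded alphabet, as Spreen (2013) observed, and Meister (2015) showed that the same case is polynomial over every fixed alphabet. Barbay and Pérez-Lantero (2018) improved Meister's algorithm. To our knowledge, the complexity for a fixed alphabet and arbitrary weights has remained unknown, with no hardness result for any fixed alphabet.

This paper addresses both questions. For soft REGULAR and CFG constraints over a fixed alphabet the answer is complete. With arbitrary weights in the input, propagation is polynomial up to three letters and NP-hard from four letters on, even when all variables are already assigned. With fixed weights, hardness can occur only when deletion and transposition are the sole operations permitted. Where exact propagation is hard, we can still come within any constant factor $1+\varepsilon$ of the tightest approximation, using a measure that is itself contractible.

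For two words, we show that fixing the alphabet does not make the general problem tractable. It is NP-complete over six letters, with polynomially bounded weights given in the input. It is polynomial over three letters, whatever the weights.

Section 2 fixes notation, and Section 3 describes all the measures in terms of traces. Section 4 introduces a weighted automaton that yields most of the tractable cases, and Section 5 uses it to build contractible approximations. Section 6 proves hardness for four letters and completes the classification. Section 7 treats two words. Related techniques and the remaining gap are discussed in Section 8.

## 2 Background

Throughout, $\Sigma$ is a fixed finite alphabet. The weights $\alpha,\beta,\gamma,\delta$ of substitution, insertion, deletion and adjacent transposition are non-negative rationals or $\infty$, and $0\cdot\infty=0$. We write $\mathrm{ed}(x,y)$ for the least weight of a sequence of operations turning $x$ into $y$. A letter may take part in any number of operations.

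Let $P(L)$ be the set of prefixes of words of a language $L$. We study three violation measures:

$$
m^c(x)=\min_{y\in L}\mathrm{ed}(x,y),\qquad
m(x)=\min_{y\in P(L)}\mathrm{ed}(x,y),\qquad
m^*(x)=\min_{u\in\Sigma^*}m(xu).
$$

The minima exist because all finite costs are integer multiples of one rational. A minimum over an empty set is $\infty$.

A measure $g$ is *contractible* if $g(x)\le g(xs)$ for every word $x$ and letter $s$. We use three results of Maher (2017):

- The measure $m^*$ is the greatest contractible measure below $m$.
- Enforcing domain consistency on the tightest contractible approximation while a constraint is open, and on the constraint itself afterwards, maintains open D-consistency.
- A context-free grammar for $P(L)$ can be computed from one for $L$ in polynomial time.

To *propagate* $g$ is to enforce domain consistency on $g(X_1\cdots X_n)\le Z$. The language $L$ is part of the input, given by a finite automaton or a context-free grammar. For propagation it suffices to compute the minimum of $g$ over a product of non-empty domains $D_1\times\cdots\times D_n$. That minimum is the lower bound for $Z$, and we test a value of $X_i$ by restricting $D_i$ to it.

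We rely on one standard algorithm. Given a context-free grammar and a finite automaton with non-negative weights, the least weight of an accepting run on a word of the grammar can be computed in polynomial time. One eliminates empty moves by shortest paths, forms the product grammar of Bar-Hillel et al. (1961), and applies the algorithm of Knuth (1977).

## 3 Traces

A *trace* from $x$ to $y$ is a set $T$ of *lines* $(i,j)$, where the *source* $i$ is a position of $x$ and the *target* $j$ is a position of $y$. No two lines share a source or a target. A position is *matched* if it is an end of a line.

A line is a *substitution* if $x_i\ne y_j$. Two lines *cross* if their sources and their targets are in opposite orders. With $\mathrm{sub}(T)$ substitutions and $\mathrm{cr}(T)$ crossing pairs, define

$$
\mathrm{cost}(T)=\alpha\,\mathrm{sub}(T)+\beta(|y|-|T|)+\gamma(|x|-|T|)+\delta\,\mathrm{cr}(T).
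$$

**Lemma 1** (Lowrance and Wagner 1975). *The distance $\mathrm{ed}(x,y)$ is the least cost of a trace from $x$ to $y$.*

*Proof.* A trace is realized by deleting the unmatched letters of $x$, sorting the rest with $\mathrm{cr}(T)$ transpositions, substituting, and inserting. Conversely, follow the letters of $x$ through an edit sequence. Those that survive define a trace, and each term of its cost corresponds to a different operation of the sequence. ∎

The tightest approximation has a similar description. Let $r_j$ be the number of lines with target greater than $j$. Define $\mathrm{cost}^*(T)$ like $\mathrm{cost}(T)$, except that an unmatched position $j$ of $y$ costs $\min(\beta,\delta r_j)$.

**Proposition 2.** *The value $m^*(x)$ is the minimum of $\mathrm{cost}^*(T)$ over all traces from $x$ to words of $P(L)$.*

*Proof.* Given $T$, consider in increasing order the unmatched positions $j$ of $y$ with $\delta r_j<\beta$. For each, append the letter $y_j$ to $x$ and join it to $j$. The new lines do not cross each other, and the one ending at $j$ crosses exactly $r_j$ old lines. This gives a trace of cost $\mathrm{cost}^*(T)$ from an extension of $x$.

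Conversely, let $T'$ be a trace from $xu$ to $y$, and let $T$ consist of its lines with source in $x$. A position $j$ of $y$ that is unmatched in $T$ is either unmatched in $T'$, or is the target of a line crossing $r_j$ lines of $T$. Hence $\mathrm{cost}^*(T)\le\mathrm{cost}(T')$. ∎

**Example 1.** Let $L=(ab)^*$, $\alpha=\beta=\gamma=4$ and $\delta=1$. Then $m(abb)=4$. The trace $\{(1,1),(2,2),(3,4)\}$ from $abb$ to $abab$ leaves position 3 unmatched, with $r_3=1$. It shows that $m^*(abb)\le1$.

To *uncross* a set $S\subseteq T$ is to reassign its targets to its sources in increasing order.

**Lemma 3.** *Uncrossing $S$ decreases $\mathrm{cr}(T)$ by at least $\mathrm{cr}(S)$.*

*Proof.* Exchange the targets of two crossing lines. They no longer cross, and no third line crosses more of the two than before. Now apply such exchanges to lines whose sources are consecutive in $S$. Each decreases $\mathrm{cr}(S)$ by exactly one and $\mathrm{cr}(T)$ by at least one. ∎

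In the rest of this section and in Section 4, "cost" may be read as either $\mathrm{cost}$ or $\mathrm{cost}^*$. A trace of finite cost is *reduced* if it has least cost for its two words and, subject to that, the fewest crossings.

For $0<\delta<\infty$ put $\rho=\min(\alpha,\beta+\gamma)/\delta$. Put $\rho=0$ if $\delta=\infty$, and $\rho=\infty$ if $\delta=0$.

**Lemma 4.** *In a reduced trace:*

1. *Two crossing lines have different source letters and different target letters, and they are not both substitutions.*
2. *If each of $p$ lines crosses each of $p$ other lines, then $p\le2\rho$.*

*Proof.* If two lines violate part 1, uncrossing them adds no substitutions and reduces the crossings. The matched positions, and hence the numbers $r_j$, are unchanged.

For part 2 we may assume $0<\delta<\infty$, since a trace of finite cost has no crossings when $\delta=\infty$. Uncrossing the $2p$ lines saves at least $p^2\delta$ and adds at most $2p\alpha$. Removing them saves at least $p^2\delta$ and adds at most $2p(\beta+\gamma)$, because no $r_j$ increases. Neither change can lower the cost, so $p^2\delta\le2p\min(\alpha,\beta+\gamma)$. ∎

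## 4 Propagating Edit-based Constraints

### 4.1 The Block Automaton

Our automaton reads $x$ and $y$ from left to right and stores the letters that are still waiting for a partner. It keeps them in a bounded number of blocks, and it forgets the order inside each block.

**Definition 1.** Let $t\ge2$ and $n=|x|$. A state of the *block automaton* $\mathcal B_t$ consists of a position in $x$, a counter $r\in\{0,\ldots,n\}$, and two lists $U$ and $V$. Each list has at most $t$ *blocks*, which are non-empty multisets of letters, and holds at most $n$ letters.

A run starts with empty lists and any value of $r$. It accepts with both words consumed, both lists empty, and $r=0$. The moves are as follows.

- *Skip* the next letter of $x$ at cost $\gamma$, or *read* it and append it to $U$ as a singleton block.
- *Skip* the next letter of $y$, or *read* it, append it to $V$ as a singleton block and decrement $r$. The skip costs $\beta$, or $\min(\beta,\delta r)$ in the version for $\mathrm{cost}^*$.
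- *Link* a letter in a block of $U$ with a letter in a block of $V$, removing both. Pay $\alpha$ if they differ. Pay $\delta$ for each letter in an earlier block of either list. Blocks that become empty disappear.
- *Merge* two adjacent blocks of one list. Pay $\delta$ for each pair of unequal letters, one from each block.

Reading is free. The number of states is at most $(n+1)^{2t|\Sigma|+2}$.

**Lemma 5.** *Every accepting run on $x$ and $y$ determines a trace whose cost is at most that of the run.*

*Proof.* Regard each stored letter as a position. When a link removes a letter from a block, take the earliest position in that block carrying the letter. The links then form a trace. Unmatched positions and substitutions are charged correctly, since $r$ is always the number of matched targets not yet read.

Suppose $\ell$ and $\ell'$ cross, and $\ell$ is linked first. Then $\ell'$ has the earlier source or the earlier target. By symmetry, assume it has the earlier source. This source is in $U$ when $\ell$ is linked. If it lies in an earlier block, the link pays $\delta$ for the pair. Otherwise it lies in the same block and carries a different letter, so the merge that brought the two sources together paid $\delta$ for the pair. ∎

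For the converse, say that a run *follows* a trace $T$ if it skips exactly the unmatched positions and links each line as soon as both ends have been read. A line with exactly one end read is *pending*, in $U$ or in $V$.

**Lemma 6.** *A run that follows $T$ costs at most the cost of $T$ plus the cost of its merges. At any time, every line pending in $U$ crosses every line pending in $V$.*

*Proof.* When $\ell$ is linked, a letter in an earlier block belongs to a pending line $\ell'$. The stored end of $\ell'$ precedes the corresponding end of $\ell$. Its other end is unread, and so comes after the other end of $\ell$. Thus $\ell'$ crosses $\ell$, and this crossing is not charged by any other link.

For the second claim, a line pending in $U$ has an earlier source and a later target than a line pending in $V$. ∎

Lemma 6 leaves us free to choose which word to advance. The results below come from two ways of choosing.

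### 4.2 Tractable Cases

**Proposition 7.** *If $|\Sigma|\le3$, every reduced trace is followed by a run of $\mathcal B_2$ whose merges cost nothing.*

*Proof.* We maintain the invariant that each list is empty or is a single block containing copies of one letter. Unmatched positions are skipped when they are reached.

Let $\ell$ be the line with the first unread source. Call it *ready* if its target has been read, or $U$ is empty, or its source letter is the letter of $U$. A ready line can be read, and then linked or merged if necessary, preserving the invariant at no merge cost. Define the line $\ell'$ with the first unread target, and its readiness, symmetrically. If only one of these lines exists, it is ready. If $\ell=\ell'$, we read both ends and link them.

Suppose that none of these steps is available. Then $\ell\ne\ell'$, and both are wholly unread. There is a line $k$ pending in $U$ whose source letter differs from that of $\ell$. There is also a line $k'$ pending in $V$ whose target letter differs from that of $\ell'$.

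The sources of $k$ and $\ell$ precede those of $k'$ and $\ell'$. The targets of $k'$ and $\ell'$ precede those of $k$ and $\ell$. Hence each of $k,\ell$ crosses each of $k',\ell'$.

The lines $k$ and $\ell$ use two different source letters. By Lemma 4(1), both $k'$ and $\ell'$ have the third letter as their source letter. Their target letters differ, so one of them is a substitution. By the symmetric argument, one of $k,\ell$ is a substitution. These two substitutions cross, contradicting Lemma 4(1). ∎

The second schedule proceeds in *rounds*. Each round reads the next matched source and then the next matched target. At the end of a round the two lists hold the same number $p$ of letters. By Lemma 6, every pending line then crosses at least $p$ lines.

**Proposition 8.** *If $\rho<\infty$ and $t=\lfloor2\rho\rfloor+2$, every reduced trace is followed by a run of $\mathcal B_t$ without merges.*

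*Proof.* Use rounds. Lemma 4(2) gives $p\le2\rho$ at the end of each round. During a round each list gains at most one letter. ∎

**Proposition 9.** *For every $t\ge2$, every trace $T$ of finite cost is followed by a run of $\mathcal B_t$ whose merges cost at most $4\delta\,\mathrm{cr}(T)/(t-1)$.*

*Proof.* Use rounds. If a list has $t$ blocks at the end of a round, merge the adjacent pair with the fewest letters. The $t-1$ adjacent pairs have total size at most $2p$, so the merged block has at most $2p/(t-1)$ letters. Every round therefore starts with at most $t-1$ blocks in each list.

Assign each pair of lines charged by a merge to the line that is linked first. Blocks never split, so all lines paired with $\ell$ in this assignment belong to its block immediately after the last merge of that block before $\ell$ is linked. At that time the block has at most $2p/(t-1)$ letters, and $\ell$ crosses at least $p$ lines.

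Thus $\ell$ receives at most $2/(t-1)$ times its number of crossings. Summing over the lines counts each crossing twice. ∎

**Theorem 10.** *Fix $\Sigma$. Each of $m^c$, $m$ and $m^*$ can be propagated in polynomial time, for regular and context-free languages, in each of these cases:*

1. *$|\Sigma|\le3$;*
2. *$\rho$ is bounded by a fixed constant;*
3. *$\delta=0$;*
4. *$\gamma=\infty$.*

*Subject to the stated condition, the weights may be part of the input.*

*Proof.* Allow $\mathcal B_t$ to choose any letter of $D_i$ at source position $i$. For fixed $t$, it becomes a weighted automaton of polynomial size that reads $y$. Minimize its weight over $L$ for $m^c$, and over $P(L)$ for $m$ and $m^*$. For $m^*$ use the version for $\mathrm{cost}^*$.

By Lemmas 1 and 5 and Proposition 2, the result is at least the required minimum. Lemma 6 gives equality in cases 1, 2 and 3, using Propositions 7, 8 and 9 respectively.

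In case 4 every source position is matched. Divide the source positions into at most $2^{|\Sigma|}$ classes according to their domains. With the best choice of $x$, a line from position $i$ to a letter $s$ has substitution cost $\alpha$ if $s\notin D_i$, and 0 otherwise. Uncrossing the lines of one class does not change this cost, so we may assume that each class is matched in order.

Now use an automaton whose state records how many positions of each class have been used. It may skip a letter of $y$ at the cost given in Definition 1, with $r$ the number of unused positions. It may instead join the letter to the first unused position of some class, paying the substitution cost and $\delta$ for each unused position to the left. It accepts when all positions are used. This automaton charges each crossing exactly once and has polynomial size. ∎

For two words of length at most $n$ over three letters, the counter $r$ is unnecessary. Only $O(n^2)$ pairs of lists occur in the proof of Proposition 7. The distance is therefore a shortest path in an acyclic graph of size $O(n^4)$.

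## 5 Contractible Approximations

Even when the block automaton is inexact, it defines a contractible measure.

**Theorem 11.** *Fix $\Sigma$ and $\varepsilon>0$. For all weights and every context-free language there is a contractible measure $m_\varepsilon$ with*

$$
\frac{m^*}{1+\varepsilon}\le m_\varepsilon\le m^*.
$$

*It can be propagated in time polynomial in the number of variables, the size of the grammar, and the bit length of the weights.*

*Proof.* Take $t=1+\lceil4/\varepsilon\rceil$. Let $\tilde m(x)$ be the least cost of an accepting run of $\mathcal B_t$, in the version for $\mathrm{cost}^*$, on $x$ and a word of $P(L)$. Lemmas 5 and 6 and Propositions 2 and 9 give

$$
m^*\le\tilde m\le(1+4/(t-1))\,m^*.
$$

Set $m_\varepsilon=\tilde m/(1+4/(t-1))$. The bounds follow, and the measure is propagated as in Theorem 10.

It remains to prove $\tilde m(x)\le\tilde m(xs)$. Take a run on $xs$ and $y$, together with its trace from Lemma 5. If the final letter $s$ is skipped, omit that move.

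Otherwise, let $\ell$ be the line starting at $s$, and let $j$ be its target. Skip $j$ instead of reading it, and decrease the initial counter by one. Omit the reading of $s$ and the link of $\ell$. Erase both ends of $\ell$ from the blocks, and omit any merge that now involves an empty block. The result is a run on $x$ and $y$.

The new skip costs at most $\delta r_j$. Since $\ell$ has the last source, it crosses all $r_j$ lines with later targets. The proof of Lemma 5 identifies a payment of $\delta$ for each of these crossings, and all those payments have disappeared. No other cost increases. ∎

Hence filtering with $m_\varepsilon$ is sound while the constraint is open. Every value it retains belongs to a word with an extension of violation at most $(1+\varepsilon)\max D(Z)$. The version of $\mathcal B_t$ for $\mathrm{cost}$ likewise approximates $m^c$, $m$ and $\mathrm{ed}$ within a factor $1+\varepsilon$.

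## 6 Hardness of Propagation

The reductions use one counting rule. Write $\#_s(p)$ for the number of occurrences of $s$ before position $p$, in the word containing $p$. Suppose that all occurrences of $s$ in $x$ and $y$ are matched to each other in order. Then any other line $(p,q)$ crosses exactly

$$
|\#_s(p)-\#_s(q)| \tag{1}
$$

lines carrying $s$.

**Proposition 12.** *Fix weights with $\alpha=\beta=\infty$, $\gamma<\infty$ and $0<\delta<\infty$. Deciding whether $m^c(x)\le\theta$ is NP-hard over $\{a,b,c,d\}$, even when $L$ is finite and given by a deterministic automaton.*

*Proof.* We reduce from satisfiability of a CNF formula with $n$ variables and $k$ clauses. Put

$$
N=2n(k+1),\qquad R=8n+2,\qquad \Omega=N^2+N+1,\qquad W=\Omega(N+1).
$$

*The words.* Both words are built from *slots* numbered $-R,\ldots,8N+4+R$:

$$
x=b^{RW}\,(\text{source slots})\,d^{RW},\qquad
y=d^{RW}\,(\text{target slots})\,b^{RW}.
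$$

An empty slot is $(bd)^W$. A source slot holding $s\in\{a,c\}$ at *height* $H\le W$ is $b^H s\,d^H(bd)^{W-H}$. A target slot holding $s$ is $s(bd)^W$.

For $1\le i\le N$, *gadget* $i$ occupies four source slots:

| Slot | $8i+1$ | $8i+2$ | $8i+3$ | $8i+4$ |
|---|---|---|---|---|
| Letter | left $c$ | left $a$ | right $c$ | right $a$ |
| Height | $\Omega(N-i)+1$ | $\Omega i$ | $\Omega(N-i)$ | $\Omega i+1$ |

The word $y$ depends on bits $u_i,v_i$. It has a letter $a$, called $a_i$, in slot $8i+2+2u_i+R$. It has a letter $c$, called $c_i$, in slot $8i+3-2v_i-R$. All remaining slots are empty. Whatever the bits, $a_i$ lies between $c_{i+2n}$ and $c_{i+2n+1}$, whenever these exist.

*The cost of a trace.* A trace of finite cost has no substitutions and matches all of $y$. It therefore matches every $b$ and $d$, and deletes exactly $2N$ letters of $x$. We may assume that equal letters are matched in order. The number $E_0$ of crossings between $b$-lines and $d$-lines is then independent of the bits.

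Consider a line from source slot $p$, at height $H$, to target slot $q$. By (1), the number of $b$-lines and $d$-lines it crosses is

$$
|RW+H-(q-p)W|+|RW+(q-p)W|.
$$

This equals $2RW+H$ if $|q-p|\le R$. Otherwise it is at least $2RW+W$, and we call the line *long*.

A line to $a_i$ from an earlier gadget is long, and the $a$-sources in later gadgets have height at least $\Omega(i+1)$. Similarly, a line to $c_i$ from a later gadget is long, and the $c$-sources in earlier gadgets have height at least $\Omega(N-i+1)$. Put

$$
E_1=E_0+N(4RW+\Omega N).
$$

It follows that there are at least $E_1+\Omega$ crossings unless, for every $i$, the lines to $a_i$ and $c_i$ start in gadget $i$ and are not long. Call such traces *regular*.

In a regular trace, $u_i=1$ forces the right $a$, and $v_i=1$ forces the left $c$. A zero bit permits either source. For $i\ne j$, the lines to $a_i$ and $c_j$ cross exactly when $i<j\le i+2n$. Let $E_2\le N^2$ be the number of these pairs.

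The lines to $a_i$ and $c_i$ cross exactly when they use the left $a$ and the right $c$. Adding the two unit terms in the heights, gadget $i$ contributes 2 further crossings if it uses the right $a$ and the left $c$. It contributes 1 in each of the other three cases.

Let $E=E_1+E_2+N$, so that $E<E_1+\Omega$. We have shown that there is a trace with at most $E$ crossings if and only if

$$
\text{no } i \text{ has } u_i=v_i=1. \tag{2}
$$

*The language.* Divide the gadgets into stages $0,\ldots,k$, each with one gadget for each of the $2n$ literals. Use the same order in every stage, with complementary literals adjacent. Let $L$ contain the words $y$ satisfying these conditions:

- $v_{i+2n}=1-u_i$ for $i\le N-2n$;
- in stage 0, no two complementary literals both have $u$-bit 1;
- in each stage $j\ge1$, some literal of clause $j$ has $u$-bit 1.

A deterministic automaton of polynomial size checks these conditions. Besides its position, it needs only a constant number of bits, because $a_i$ is the next letter from $\{a,c\}$ after $c_{i+2n}$.

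Suppose a word of $L$ satisfies (2). Then $u_{i+2n}=1$ implies $v_{i+2n}=0$, and hence $u_i=1$. The literals with $u$-bit 1 in stage 0 are therefore consistent and meet every clause.

Conversely, given a satisfying assignment, let every $u_i$ be the truth value of its literal, and let $v_i=1-u_i$. This gives a word of $L$ satisfying (2). So the formula is satisfiable exactly when $m^c(x)\le\theta$, where $\theta=2N\gamma+E\delta$. ∎

The open measures may truncate the target, and $m^*$ may also extend the source. A long common suffix removes any advantage from doing so.

**Lemma 13.** *In the construction above, assume also that $\gamma>0$. Let $h=\lceil\theta/\min(\gamma,\delta)\rceil$, $K=2h+1$ and $w=a^Kb^Kc^Kd^Ka^K$. For the language $Lw$, each of the three measures is at most $\theta$ on $xw$ if and only if the formula is satisfiable.*

*Proof.* We have $m^*\le m\le m^c$, and a trace from $x$ to $y$ extends across $w$ at no cost. This proves one direction.

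For the other, take a reduced trace of cost at most $\theta$ from some $xwu$ to a prefix $y'$ of $yw$, with $y\in L$. It matches all of $y'$, has no substitutions, and has at most $h$ deletions and $h$ crossings. Consequently every line $(i,j)$ has $i\le j+2h$. Also $|y'|\ge|xw|-h$, so $y'$ begins with $ya^Kb^Kc^Kd^K$.

Fix a letter $s$ occurring $n_s$ times in $y$, and consider its first $n_s+K$ occurrences in $y'$. Since $|y|\le|x|$ and $2h<K$, their sources lie in $xw$. If $s=a$, they lie in $xa^Kb^K$. In either case at most $K$ of them lie outside $x$. Equal letters are matched in order, so all occurrences of $s$ in $y$ have their sources in $x$.

The lines ending in $y$ thus form a trace from $x$ to $y$. It has no more crossings than the original trace. It has $|x|-|y|\le|xwu|-|y'|$ deletions. Its cost is therefore at most $\theta$, and the formula is satisfiable. ∎

We can now state the classification.

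**Theorem 14.** *Fix $\Sigma$ and a measure $g\in\{m^c,m,m^*\}$. Consider propagating $g$ for regular languages, or for context-free languages.*

1. *Let the weights be part of the input. The problem is polynomial if $|\Sigma|\le3$. It is NP-hard if $|\Sigma|\ge4$, even with finite, polynomially bounded weights.*
2. *Let the weights be fixed. The problem is NP-hard if*
$$
|\Sigma|\ge4,\qquad \alpha=\beta=\infty,\qquad \gamma<\infty,\qquad 0<\delta<\infty,
$$
*and either $\gamma>0$ or $g=m^c$. In all other cases it is polynomial.*

*Hardness holds with singleton domains and a deterministic automaton.*

*Proof.* Hardness in part 2 follows from Proposition 12 and Lemma 13. For part 1, take $\gamma=\delta=1$ and $\alpha=\beta=\theta+1$. No edit of cost at most $\theta$ can then substitute or insert, so the same reduction applies.

Theorem 10 covers $|\Sigma|\le3$. For fixed weights it covers everything except $\alpha=\beta=\infty$, $\gamma<\infty$ and $0<\delta<\infty$. In that case, if $\gamma=0$, then $m$ and $m^*$ vanish identically for non-empty $L$, because the whole word can be deleted for free. ∎

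Thus, over a fixed alphabet, $m^*$ falls on the same side of the classification as $m$. Optimal open filtering is tractable in every case where Theorem 14 makes the open measure itself tractable.

## 7 Hardness for Two Words

In Section 6 the automaton of $L$ carried the logic of the reduction. With a single target word, the crossings must carry it. We pass through two intermediate problems, in both of which the numbers are written in unary.

### 7.1 Layered Selection

**Definition 2.** A *layered instance* has layers $1,\ldots,h$, each a sequence of *groups*. Each group has *lower* and *upper terminals*, and each terminal has an integer price.

For $0\le j\le h$, *row* $j$ is a linear order on the upper terminals of layer $j$ and the lower terminals of layer $j+1$. Restricted to either layer, it lists the terminals group by group, in the order of that layer.

A *selection* chooses equally many lower and upper terminals from each group. An *inversion* is a pair of selected terminals in a row $j$ such that the terminal of layer $j+1$ precedes the terminal of layer $j$. The *value* of a selection is its total price plus its number of inversions.

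**Proposition 15.** *Deciding whether a layered instance has a selection of value at most a given bound is NP-hard.*

*Proof.* We reduce from Independent Set on planar graphs, which is NP-complete (Garey et al. 1976). Let $G$ have vertex set $V_G$ and independence number $\iota$.

Compute a straight-line planar drawing on a polynomial grid (de Fraysseix et al. 1990), and shear it so that the vertices have distinct heights. Draw a horizontal line through each vertex, and number these lines upwards from 1. Subdivide the edges where they meet the lines.

Call the vertices and subdivision points *nodes*, and the resulting segments *pieces*. Write $vw$ for a piece with lower end $v$ and upper end $w$. Let there be $k$ pieces, and choose an even $M>\max(k^2,2|V_G|)$.

*The instance.* Each piece between lines $j-1$ and $j$ gives a group in layer $j$, with one lower and one upper terminal. Each node $v$ on line $j$ gives two groups:

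- A group in layer $j$ has $M$ lower terminals and two runs $P^0,P^1$ of $M$ upper terminals each.
- A group in layer $j+1$ has $M$ upper terminals and two runs $Q^0,Q^1$ of $M$ lower terminals each.

The terminals of these two groups that are not in runs are called *anchors*.

Row $j$ lists the nodes of line $j$ from left to right, using the patterns

$$
\begin{array}{ll}
P^0\ \ \mathit{Up}\ \ Q^0\ \ P^1\ \ \mathit{Down}\ \ Q^1 & \text{for a vertex of } G,\\[2pt]
Q^0\ \ \mathit{Down}\ \ P^0\ \ Q^1\ \ \mathit{Up}\ \ P^1 & \text{for a subdivision point.}
\end{array}
$$

Here $\mathit{Up}$ lists the lower terminals of the pieces leaving the node upwards, from left to right. Likewise $\mathit{Down}$ lists the upper terminals of the pieces arriving from below.

Rows $j-1$ and $j$ each order some of the groups of layer $j$. The groups they have in common are the pieces, and on these the two orders agree by planarity. Take a common extension as the order of layer $j$. Insert the anchors in the rows accordingly, without splitting any run.

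Prices will be constant on each run. Give the anchors a negative price whose magnitude exceeds the number of terminals plus the magnitude of every other price. Then an optimal selection contains all anchors, and so contains exactly $M$ run terminals from each node group.

With the other groups fixed, the value is linear in the choice within a node group, and terminals in one run have the same coefficient. We may therefore assume that a whole run is chosen. Let $p_v,q_v\in\{0,1\}$ be the indices of the runs chosen at $v$, and let $z_{vw}\in\{0,1\}$ indicate that piece $vw$ is selected.

*The value.* The number of inversions is a quadratic polynomial in these variables. The two patterns give all its quadratic terms:

- $-M^2p_vq_v$ for a vertex, and $+M^2p_vq_v$ for a subdivision point;
- $Mz_{vw}p_v-Mz_{vw}q_w$ for each piece;
- products of two $z$-variables, whose sum $\Psi$ satisfies $0\le\Psi\le k^2$.

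All other pairs of groups contribute constant or linear terms. The linear coefficients of $p_v$ and $q_v$ are multiples of $M$. By pricing the runs $P^1,Q^1$ and the pieces, we can replace these coefficients by any multiples of $M$, and those of the $z$-variables by any integers.

Call a vertex *bad* if $p_v\ne q_v$, and a subdivision point bad if $p_v=q_v$. Choose the prices so that the value is $\kappa+M\Phi+\Psi$, where $\kappa$ is a computable constant and

$$
\Phi=\frac M2\,\#\{\text{bad nodes}\}
+\sum_{vw}\bigl(z_{vw}(p_v-q_w)+q_w\bigr)
-\sum_{v\in V_G}p_v .
$$

This is possible because $M\Phi$ has exactly the quadratic terms in the first two items above. All prices are polynomially bounded.

We claim that $\min\Phi=-\iota$. The term of piece $vw$ is at least $p_vq_w$, with equality when $z_{vw}=q_w$. If some node is bad, then $\Phi\ge M/2-|V_G|\ge0$.

Otherwise let $S=\{v\in V_G:p_v=1\}$. Follow an edge with both ends in $S$ upwards. At a subdivision point, $q=0$ implies $p=1$. Hence some piece of the edge has $p_v=q_w=1$. So $\Phi$ is at least the number of edges inside $S$ minus $|S|$. This is at least $-\iota$, since removing one end of each such edge leaves an independent set.

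Conversely, let $S$ be a maximum independent set. At the vertices, let $p_v=q_v$ indicate membership in $S$. On the subdivision points of an edge with lower end $v$, put $p=p_v$ and $q=1-p_v$. With $z_{vw}=q_w$ on every piece, we obtain $\Phi=-\iota$.

Since $\Psi\le k^2<M$, we have $\iota\ge s$ exactly when some selection has value at most $\kappa-Ms+k^2$. ∎

### 7.2 Priced Traces

A *priced instance* consists of two words over $\{a,b,c,d\}$ and an integer price $\pi(p)$ for each position. The *value* of a trace without substitutions is its number of crossings plus the prices of its matched positions. By Lemma 3, an optimal trace matches equal letters in order.

**Lemma 16.** *A layered instance can be transformed in polynomial time into a priced instance with the same minimum value, up to a computable constant.*

*Proof.* Let $\Omega$ exceed twice the magnitude of every price. After each group add a *separator* group with $\Omega$ lower and $\Omega$ upper terminals. Insert these terminals in the rows consistently with the layer orders.

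In even layers, label the original terminals $a$ and the separator terminals $b$. In odd layers, use $c$ and $d$. Let $x$ be the concatenation of the odd rows, and $y$ the concatenation of the even rows. Every group has its lower terminals in one word and its upper terminals in the other.

Give each $b$ and $d$ the price $-(|x|+|y|)$. An optimal trace matches all of them, since adding a line gains more than its crossings can cost. They are matched in order, so each separator is matched to itself. Their prices and mutual crossings form a constant.

The remaining positions keep the prices of their terminals, with these corrections:

| | Position $p$ of $x$ | Position $q$ of $y$ |
|---|---|---|
| Letter $a$ | $+\#_d(p)$ | $-\#_d(q)$ |
| Letter $c$ | $-\#_b(p)$ | $+\#_b(q)$ |

By (1), the corrections of an $a$-line plus its crossings with $d$-lines have a non-negative sum. The same holds for a $c$-line and the $b$-lines. A line joining two different groups also crosses at least $\Omega$ separator lines of its own layers' parity. Removing it would lower the value. Hence an optimal trace joins terminals only within groups, and it defines a selection.

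Now consider the trace given by any selection, with the separators added and equal letters matched in order. An $a$-line of layer $j$ has its source in row $j-1$ and its target in row $j$. Only $d$-letters of layers below $j$ precede its source, and all $d$-letters of those layers precede its target. Its corrections therefore cancel its crossings with $d$-lines exactly. It crosses no $b$-line. The same argument applies to $c$-lines, with the words exchanged.

Finally, an $a$-line and a $c$-line can cross only if their layers are consecutive. They then share one row. In the other word, the line of the lower layer comes first. So they cross exactly when their terminals in the shared row form an inversion. The trace and the selection thus have the same value, up to the constant. ∎

### 7.3 Eliminating Prices

Two further letters can simulate arbitrary prices. One crosses the instance from left to right, and the other from right to left.

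**Lemma 17.** *From a priced instance one can compute, in polynomial time, words $X,Y$ over six letters and numbers $\lambda\le|X|$ and $\kappa$ with the following property. Under the weights $\alpha=\lambda$, $\beta=\gamma=\lambda/2$ and $\delta=1$, the distance $\mathrm{ed}(X,Y)$ is $\kappa$ plus the minimum value of the instance.*

*Proof.* Extend the prices of $x$ by $\pi(0)=\pi(|x|+1)=0$. Between positions $p$ and $p+1$, insert $e^{\pi(p+1)-\pi(p)}$ if the price rises, and $f^{\pi(p)-\pi(p+1)}$ if it falls. The resulting word $\hat x$ has equally many letters $e$ and $f$, say $n_x$ of each. Before an original position $p$, the letters $e$ outnumber the letters $f$ by exactly $\pi(p)$.

Construct $\hat y$ and $n_y$ in the same way, with $e$ and $f$ exchanged. Put $K=|\hat x|+|\hat y|+1$ and

$$
X=e^{K-n_x}\,\hat x\,f^{K-n_x},\qquad
Y=f^{K-n_y}\,\hat y\,e^{K-n_y},\qquad
\lambda=2K-n_x-n_y.
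$$

Each word has $K$ letters $e$ and $K$ letters $f$, and $\lambda>K+|x|$.

Since $\alpha=\beta+\gamma$, some optimal trace has no substitutions. It matches equal letters in order. Suppose it leaves an $e$ unmatched, necessarily in both words. Join two unmatched letters $e$, and then uncross all the $e$-lines. By Lemma 3, the number of crossings grows by at most the number of lines carrying other letters, which is at most $K+|x|$. The new line saves $\lambda$, a contradiction. Hence every $e$ is matched, and likewise every $f$.

Let $(p,q)$ be a line between original positions. In (1), the count of $e$ is larger in $X$ and the count of $f$ is larger in $Y$. The line therefore crosses

$$
\bigl(\#_e(p)-\#_e(q)\bigr)+\bigl(\#_f(q)-\#_f(p)\bigr)
=\lambda+\pi(p)+\pi(q)
$$

lines carrying $e$ or $f$. It also saves one deletion and one insertion, of total weight $\lambda$. Its net contribution is $\pi(p)+\pi(q)$, together with its crossings with other original lines.

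The claim follows, with $\kappa$ equal to $\lambda(|x|+|y|)/2$ plus the fixed number of crossings between $e$-lines and $f$-lines. ∎

**Theorem 18.** *Fix $\Sigma$, and let two words $x,y$ and the four weights be the input.*

1. *If $|\Sigma|\le3$, then $\mathrm{ed}(x,y)$ can be computed in polynomial time.*
2. *If $|\Sigma|\ge6$, then deciding whether $\mathrm{ed}(x,y)\le\theta$ is NP-complete, even when $\delta=1$ and all weights are at most $|x|$.*
3. *For every fixed $\varepsilon>0$, the distance can be approximated within a factor $1+\varepsilon$ in polynomial time.*

*Proof.* Part 1 is Theorem 10 with $L=\{y\}$. For part 2, a trace is a certificate, and hardness follows from Proposition 15 and Lemmas 16 and 17. Part 3 follows from Lemmas 1, 5 and 6 and Proposition 9. ∎

## 8 Discussion

The trace formulation is due to Lowrance and Wagner (1975). Storing displaced letters in a bounded buffer goes back to Wagner (1975), and Proposition 8 adapts that idea to languages and to $m^*$. Case 4 of Theorem 10 uses the counters of Meister (2015) and Barbay and Pérez-Lantero (2018), with domains in place of letters. Those papers also use the fact that equal letters need not cross. The new algorithmic ingredients here are the three-letter schedule and the merging of blocks.

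Propagation through a weighted automaton or grammar is familiar for edit distance without transpositions (van Hoeve et al. 2006; Katsirelos et al. 2011; He et al. 2013). Our reductions use two pairs of letters that slide past each other. A similar device underlies undecidability results for partially commutative languages (Aalbersberg and Hoogeboom 1989). There the permitted commutations are prescribed, whereas here all transpositions have the same cost and the structure must be enforced by the words.

Contractibility does not guarantee tractability. With $\alpha=\beta=\infty$ and $\gamma=\delta=1$, the measure $m$ is contractible by Maher's condition $\min(\alpha,\beta,\gamma)\le\delta$. Nevertheless, Theorem 14 shows that it is NP-hard to evaluate over four letters. For the same weights, Meister's algorithm computes the distance to a single word in polynomial time.

The weights must be part of the input in Theorem 18(2), unless P = NP. For fixed weights and a fixed alphabet, the algorithms of Wagner and Meister together are polynomial. The hard instances have polynomially bounded half-integer distances, so part 3 cannot be made polynomial in $1/\varepsilon$ over six letters unless P = NP. Our approximation algorithms have exponent $O(|\Sigma|/\varepsilon)$, and we make no claim that they are practical for small $\varepsilon$.

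We have not determined the exact complexity for two words over four or five letters. Proposition 7 fails there, because two pairs of letters can cross. Our reduction, on the other hand, needs two additional letters to supply the prices. The classification of propagation in Theorem 14 has no such gap.

## 9 Conclusions

Over a fixed alphabet, we have classified the propagation of edit-based soft REGULAR and CFG constraints and of their tightest contractible approximations. With weights in the input, the boundary lies between three and four letters. With fixed weights, only the combination of deletion and transposition alone can be hard. For every fixed alphabet, a contractible measure within any fixed factor $1+\varepsilon$ of the tightest one can be propagated in polynomial time.

The analysis also shows that weighted string-to-string correction, with weights in the input, is NP-complete over six letters and polynomial over three. Its hardness therefore does not depend on an unbounded alphabet.
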